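# Order-Optimal Convergence Rates for the Friedkin-Johnsen Model With Diminishing Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballotta, Vékássy, Gil, and Yemini showed that uniform, vanishing competition in the Friedkin-Johnsen (FJ) model preserves the nominal consensus, and concluded that it slows convergence. We show that on directed networks it can accelerate convergence, and we determine by how much, up to absolute constants. Let $W$ be a fixed primitive stochastic matrix and $\gamma_W$ the gap of $I-W$. A nonincreasing schedule tuned to $W$, and switched off after $O(1/\gamma_W)$ steps, keeps the relative error below $2e^{-c\gamma_Wt}$ at all times. No competition, even non-uniform, improves the order of this time constant. We then consider predetermined uniform schedules that must serve all networks with gap at least $\gamma\le1/12$ and self-weights at least $1/2$, and characterize their attainable error bounds up to constants. In particular, their best worst-case time constant has order $1/\gamma^2$, as with no competition.

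## I. Introduction

The FJ model [3] modifies DeGroot's consensus protocol [2] by pulling every agent toward its initial state. Letting this pull, called competition, fade with time protects a network while it identifies adversaries [4]. The letter [1] studies the adversary-free case. It shows that uniform vanishing competition leaves the consensus value unchanged. It also states a lower bound on the error which, for doubly stochastic weights, would rule out decay faster than $\sigma_{\max}^t$, where $\sigma_{\max}$ is the second largest singular value of $W$. That bound fails on directed networks (Example 1), which raises the question of the true speed limit.

The uniform FJ model is Halpern's iteration [5] for a linear map. Minimax schedules are known for classes of maps with a given Lipschitz constant [6], [7], but they do not exploit nonnegative weights. For Markov chains, time averages converge on the scale $1/\gamma_W$, which can be far below the mixing time [8], [9]. Repeated averaging therefore reaches a prescribed accuracy $\varepsilon$ in $O(\gamma_W^{-1}\ln(1/\varepsilon))$ steps. Restarted methods [6], [10] obtain such rates for all accuracies at once, but they overwrite the anchor, which the FJ model does not allow.

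Cancelling slow modes with a polynomial is also an established idea, used in consensus filtering [11] and, with positive coefficients, in input shaping [12]. The closest result is due to Lovász and Winkler [13]. They show that a chain with no eigenvalue in $(0,1)$ can be stopped exactly at equilibrium at a bounded random time independent of its path. This existence result does not bound the time in terms of the gap.

*Contribution.* First, we show that the best time constant of the FJ model is $\Theta(1/\gamma_W)$ for every primitive stochastic $W$. It is attained by a single initial phase of nonincreasing competition, tuned to $W$, after which the plain consensus protocol keeps the accelerated rate forever. The constants are large but independent of the network and its size. The analogous statement for general contractions is false.

Second, we prove a lower bound for predetermined uniform schedules that know only a bound on the gap: a small error at one time must be paid for by error accumulated earlier. For self-weights at least $1/2$, a matching construction shows that, up to constants, this is the only obstruction. A separation between prescribed-time and all-time guarantees is also known for gradient descent [14].

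## II. Setup

### A. Notation and Mathematical Preliminaries

Let $W$ be a primitive row-stochastic matrix of size $N\ge2$ with stochastic Perron vector $v$. Fix any $q\in[1,\infty]$ and let
$$\|f\|=\Big(\sum_i v_i|f_i|^q\Big)^{1/q},$$
with $\|f\|=\max_i|f_i|$ if $q=\infty$. Then $\|W\|\le1$ and $v^\top|f|\le\|f\|$. The rate analysis in [1] is the case of doubly stochastic $W$ and $q=2$.

Let $W_0$ be the restriction of $W$ to $\mathcal H=\{f:v^\top f=0\}$. The *gap* of $W$ is
$$\gamma_W\doteq\min_{f\in\mathcal H,\ \|f\|=1}\|(I-W)f\|=\|(I-W_0)^{-1}\|^{-1}\in(0,2].$$
For $q=2$ this is Chatterjee's spectral gap [8].

Real operators on $\mathcal H$ have the same norm over real and complex vectors. Indeed, $\|f\|^q$ is a fixed multiple of $\int_0^{2\pi}\|\mathrm{Re}(e^{\mathrm i\theta}f)\|^q\,d\theta$, and a maximum over $\theta$ plays the same role for $q=\infty$. The letters $c,C$ denote positive absolute constants, independent also of $q$, whose values may change between occurrences.

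### B. System Model

A *schedule* is a predetermined sequence $\lambda_t\in[0,1]$ shared by all agents. They run
$$x_{t+1}=(1-\lambda_t)Wx_t+\lambda_tx_0. \tag{FJ}$$
With $x_{\rm ss}=v^\top x_0$, the worst-case relative error is
$$\rho_W(t)\doteq\sup_{x_0\not\parallel\mathbf 1}\frac{\|x_t-x_{\rm ss}\mathbf 1\|}{\|x_0-x_{\rm ss}\mathbf 1\|}.$$
The *time constant* is the least $\tau\ge1$ such that $\rho_W(t)\le2e^{-t/\tau}$ for all $t\ge0$.

### C. Schedules as Polynomials

We have $x_t=p_t(W)x_0$, where
$$p_0=1,\qquad p_{t+1}(z)=(1-\lambda_t)zp_t(z)+\lambda_t. \tag{1}$$
The coefficients of $p_t$ are nonnegative and sum to one, so $\rho_W(t)=\|p_t(W_0)\|\le1$.

Call $\sum_{k=0}^na_kz^k$ *admissible* if $a_0,\dots,a_n>0$ and $a_k^2\ge a_{k-1}a_{k+1}$ for $0<k<n$. Products of admissible polynomials are admissible [15]. An example is $u_\ell(z)\doteq(1+z+\dots+z^{\ell-1})/\ell$.

**Lemma 1.** Let $a_0>0$, $a_k\ge0$, and $A_t=\sum_{k\le t}a_k$. The schedule $\lambda_t=a_{t+1}/A_{t+1}$ gives
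$$p_t(z)=\frac1{A_t}\sum_{k=0}^ta_kz^{t-k}. \tag{2}$$
If $P$ is admissible of degree $n$ with $P(1)=1$, then some nonincreasing schedule has $\lambda_t=0$ and $p_t(z)=z^{t-n}P(z)$ for all $t\ge n$.

*Proof.* See Appendix A.

## III. Convergence Analysis

Section III-A gives a general speed limit and an example of acceleration. Section III-B attains the limit on every network. Section III-C treats schedules that are not tuned to the weights.

### A. A Speed Limit

**Proposition 1.** Replace $\lambda_t$ in (FJ) by arbitrary diagonal matrices with diagonal entries in $[0,1]$, possibly state-dependent. Then $\rho_W(t)\ge1-\gamma_Wt$. Consequently, if $\tau\ge1$ and $\rho_W(t)\le2e^{-t/\tau}+\frac14$ for all $t$, then $\tau\ge1/(9\gamma_W)$.

*Proof.* See Appendix B.

The consensus protocol can be far from this limit.

**Example 1 (Directed ring).** Let $\Pi$ be the cyclic shift on $N\ge6$ agents, and let $R_\alpha=(1-\alpha)I+\alpha\Pi$ for $\alpha\in[\frac14,\frac12]$. Its gap lies between $1/(2N)$ and $\pi/N$. For $W=R_{1/2}$ and $q=2$, we have $\gamma_W=\sin(\pi/N)$ and $\sigma_{\max}=\cos(\pi/N)$, and the following hold.

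1. Without competition, $\rho_W(t)=\sigma_{\max}^t$, so the time constant has order $N^2$.
2. The schedule $\lambda_t=1/(t+1)$ gives $\rho_W(t)\le2/(\gamma_Wt)$.
3. An explicit nonincreasing schedule gives $\rho_W(t)=0$ for all $t\ge2N\ln N+1$.

These claims are proved in Appendix C.

**Remark 1.** The lower bound in [1, Proposition 2 and Theorem 2] equals $p_t(\sigma_{\max})\ge\sigma_{\max}^t$, which items 2 and 3 contradict. Its proof passes from $Wv_2=\sigma_{\max}u_2$ to $W^tv_2=\sigma_{\max}^tu_2$, and singular vectors need not satisfy the latter identity. The bound does hold when $\sigma_{\max}$ is an eigenvalue of $W$, for instance when $W$ is symmetric and positive semidefinite.

### B. Optimal Convergence Rate

A general network may be nonnormal and have many slow modes. The construction for item 3 cancels one conjugate pair at a time and loses a logarithm already on the ring. We instead cancel all slow modes together, using two tools.

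The first says that slow eigenvalues are separated and well conditioned. Its proof makes Wielandt's modulus argument [16] quantitative. See [17] for a different quantitative form of Perron-Frobenius theory.

**Lemma 2.** Let $\delta=2^{-37}\gamma_W$ and $1-\delta\le|z|\le1$. If $z$ is an eigenvalue of $W$, no other eigenvalue lies within distance $\delta$ of it. Otherwise,
$$\|(zI-W)^{-1}\|\le\frac{16}{\delta}+\frac{9}{\operatorname{dist}(z,\operatorname{spec}W)}.$$

*Proof.* See Appendix D.

The second cancels separated modes with a degree that does not depend on their number.

**Lemma 3.** There is an absolute constant $M\ge4$ with the following property. Let $0<\delta\le1$ and let $\ell\ge M/\delta$ be an integer. Let $\mathcal S\subset\{z\ne1:1-1/\ell\le|z|\le1\}$ be closed under conjugation, and suppose that the points of $\mathcal S\cup\{1\}$ are at mutual distance at least $\delta$. Then some admissible polynomial $p$ of degree less than $\ell$ has $p(1)=1$ and vanishes on $\mathcal S$.

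*Proof.* See Appendix E.

**Theorem 1 (Tuned competition attains the speed limit).** For every primitive stochastic $W$, there is a nonincreasing schedule with $\lambda_t=0$ for $t\ge C/\gamma_W$ such that
$$\rho_W(t)\le2e^{-c\gamma_Wt}\qquad\forall\,t\ge0.$$
Hence the optimal time constant is $\Theta(1/\gamma_W)$, whether or not non-uniform and state-dependent competition is allowed.

*Proof.* See Appendix F.

The schedule is computed from $\gamma_W$ and the eigenvalues near the unit circle. It does not depend on $x_0$. With $q=\infty$, the theorem bounds the error of every agent with no prefactor depending on $N$.

### C. Unknown Weights: A Negative Result and Its Converse

Let $\mathcal W_\gamma$ be the set of primitive stochastic matrices, of any size, with $\gamma_W\ge\gamma$ and $W_{ii}\ge1/2$ for all $i$. For a nonincreasing sequence $b(t)\in[0,1]$, viewed as a desired error bound, define
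$$\Phi_b(t)\doteq\gamma\sum_{s=0}^{t-1}\max\{b(s),\gamma\}.$$

**Theorem 2 (Attainable error bounds).** Let $0<\gamma\le1/12$, and let $b$ be as above.

1. If one schedule gives $\rho_W(t)\le b(t)$ for all $t$ and all $W\in\mathcal W_\gamma$, then
$$b(t)\ge c\,e^{-C\Phi_b(t)}\qquad\forall\,t\ge0.$$
It suffices to assume the bound for the rings $R_\alpha$, $\alpha\in[\frac14,\frac12]$, of the single size $N=\lfloor1/(2\gamma)\rfloor$.
2. Conversely, for every such $b$, some schedule depending only on $\gamma$ and $b$ gives
$$\rho_W(t)\le b(\lfloor t/2\rfloor)+Ce^{-c\Phi_b(t)}\qquad\forall\,t\ge0,\ W\in\mathcal W_\gamma.$$
This schedule need not be monotone. It is eventually zero if $b(t)\to0$.

*Proof.* See Appendices G and H.

Up to constants and a rescaling of time, $b$ is therefore attainable exactly when $\ln(1/b(t))\lesssim1+\Phi_b(t)$. Beyond the natural decay at rate $\gamma^2$, each halving of the error costs order $1/\gamma$ in accumulated error bound.

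**Corollary 1.** Let $0<\gamma\le1/12$ and $0\le\varepsilon\le1/4$. The infimum of the $\tau\ge1$ for which one schedule gives $\rho_W(t)\le2e^{-t/\tau}+\varepsilon$ for all $t$ and all $W\in\mathcal W_\gamma$ is
$$\Theta\Big(\min\Big\{\frac{\ln(1/\varepsilon)}{\gamma},\ \frac1{\gamma^2}\Big\}\Big).$$
For $\varepsilon=0$ it is $\Theta(1/\gamma^2)$, an order attained by $\lambda_t\equiv0$.

*Proof.* See Appendix I.

**Remark 2 (The hyperbolic schedule).** The schedule $1/(t+1)$ of [1] gives $\rho_W(t)\le2/(\gamma t)$ throughout $\mathcal W_\gamma$ (Appendix C). The exponent cannot be improved uniformly in $\gamma$. Indeed, let $b(t)=\beta(\gamma t)$ for a fixed nonincreasing integrable $\beta:[0,\infty)\to[0,1]$. At $t=\lceil\gamma^{-2}\rceil$ we have $\Phi_b(t)\le3+\int\beta$, whereas $b(t)\to0$ as $\gamma\to0$. By Theorem 2, no schedule attains $b$ when $\gamma$ is small.

**Remark 3 (General contractions).** The lower bound in Corollary 1 uses only the rings $R_\alpha$. By compactness of $[0,1]^{\mathbb N}$, finitely many of them already admit no common schedule with time constant at most $cN^2$. Take $q=2$ and form the direct sum of their restrictions to $\mathcal H$. This is a Euclidean contraction $T$ with $\|(I-T)^{-1}\|\le2N$ and optimal time constant at least $cN^2$. Thus Theorem 1 does not extend to general contractions.

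## IV. Numerical Results

The table evaluates the formulas of Example 1 for $N=1000$. No simulation is involved.

| Schedule | $\rho_W(14{,}000)$ | $\rho_W(100{,}000)$ |
|---|---|---|
| No competition | $\approx0.933$ | $\approx0.610$ |
| $\lambda_t=1/(t+1)$ | $\le0.046$ | $\le0.0064$ |
| Tuned (item 3) | $0$ | $0$ |

The tuned schedule reaches the exact average while the consensus protocol still retains over 93% of its worst-case initial error.

## V. Conclusion

On a known fixed network, the optimal time constant of the FJ model has order $1/\gamma_W$, and one initial phase of nonincreasing competition attains it. For predetermined uniform schedules on $\mathcal W_\gamma$, the attainable error bounds are governed by $\Phi_b$, and the best time constant has order $1/\gamma^2$. The constants in both theorems are far too large for direct use in design, and their best values remain open.

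## Appendix: Proofs of Results

### A. Proof of Lemma 1

Since $1-\lambda_t=A_t/A_{t+1}$, formula (2) follows from (1) by induction.

For the second claim, write $P(z)=\sum_{k=0}^na_kz^{n-k}$ and set $a_k=0$ for $k>n$. For $1\le k\le n$,
$$1/\lambda_{k-1}=\sum_{j=0}^ka_{k-j}/a_k.$$
Each ratio is nondecreasing in $k$ by log-concavity, so the schedule is nonincreasing. ∎

### B. Proof of Proposition 1

With diagonal competition $\Lambda_t$,
$$x_{t+1}-x_0=(I-\Lambda_t)\big(W(x_t-x_0)-(I-W)x_0\big).$$
Thus $\|x_t-x_0\|\le t\|(I-W)x_0\|$. A real unit vector $x_0\in\mathcal H$ attaining the gap gives the first claim.

The second claim is trivial if $\gamma_W\ge1/2$. Otherwise take $t=\lfloor1/(2\gamma_W)\rfloor\ge1/(4\gamma_W)$. Then $\frac12\le2e^{-t/\tau}+\frac14$, so $\tau\ge t/\ln8\ge1/(9\gamma_W)$. ∎

### C. Proofs for Example 1

On $\mathcal H$, the inverse of $I-\Pi$ is $-N^{-1}\sum_{k<N}k\Pi^k$, whose norm is at most $N/2$. Hence the gap of $R_\alpha$ is at least $2\alpha/N\ge1/(2N)$. The eigenvalue
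$$\mu_\alpha=1-\alpha+\alpha e^{2\pi\mathrm i/N}$$
shows that the gap is at most $|1-\mu_\alpha|\le\pi/N$.

The matrix $R_{1/2}$ is normal. Its eigenvalues other than $1$ are $\cos\theta_j\,e^{\pm\mathrm i\theta_j}$, where $\theta_j=\pi j/N$ and $1\le j<N/2$, together with $0$ if $N$ is even. This gives $\gamma_W$, $\sigma_{\max}$, and item 1.

For item 2, (1) gives $p_t=u_t$ for $t\ge1$. For every $W$ and $q$, the matrix $u_t(W_0)=t^{-1}(I-W_0)^{-1}(I-W_0^t)$ has norm at most $2/(\gamma_Wt)$.

For item 3, fix $\theta=\theta_j$ and let $m=\lfloor2\pi/\theta\rfloor\le2N/j$. The polynomial $h(z)=s+z+\dots+z^{m-1}+sz^m$ satisfies
$$e^{-\mathrm im\theta/2}h(e^{\mathrm i\theta})\sin\tfrac\theta2=(1-s)\sin\tfrac{(m-1)\theta}2+s\sin\tfrac{(m+1)\theta}2.$$
The two sines on the right have opposite signs, so the expression vanishes for some $s\in(0,1)$. Then $h(z/\cos\theta)$ is admissible and vanishes at the $j$th pair of eigenvalues.

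The product of these polynomials has degree at most $2N\sum_{j<N/2}1/j\le2N\ln N$, because $1/j\le\ln\frac{2j+1}{2j-1}$. Normalize it and apply Lemma 1. One further step removes the eigenvalue $0$. ∎

### D. Proof of Lemma 2

Write $\gamma=\gamma_W$, $\zeta=z/|z|$, and $\eta=2^{-26}\gamma$. The *mass* of a set of agents is its total $v$-weight.

*Step 1: approximate eigenvectors have nearly constant modulus.* Suppose that $\|f\|=1$ and that $r=(\zeta I-W)f$ has norm at most $\eta$. Put $h=|f|$ and $m=v^\top h\le1$. Entrywise, $h\le Wh+|r|$.

Let $s=2^{-14}\gamma$ and $R=((1+s)I-W)^{-1}$. This matrix is nonnegative, with $sR\mathbf 1=\mathbf 1$ and $\|R\|\le1/s$. Its norm on $\mathcal H$ is at most $2/\gamma$. Applying $R$ to $((1+s)I-W)h\le sh+|r|$ gives
$$h-m\mathbf 1\le sR(h-m\mathbf 1)+R|r|.$$
Therefore $\|(h-m\mathbf 1)_+\|\le4s/\gamma+\eta/s=2^{-11}$.

Since $\|h\|=1$, this implies $1-m\le2^{-11}$. Also, $v^\top(m\mathbf 1-h)_+=v^\top(h-m\mathbf 1)_+\le2^{-11}$. Thus $v^\top(\mathbf 1-h)_+\le2^{-10}$, and the set $\{i:|f_i|\le\|f\|/2\}$ has mass at most $2^{-9}$.

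*Step 2: every two-dimensional complex subspace contains $y$ with $\|(\zeta I-W)y\|>\eta\|y\|$.* Choose unit vectors $f,g$ in the subspace that maximize the modulus of their determinant in a fixed basis. Then $y=\xi_1f+\xi_2g$ satisfies $\|y\|\ge\max\{|\xi_1|,|\xi_2|\}$.

Draw $\xi$ uniformly from the Euclidean unit sphere of $\mathbb C^2$. Then $\|y\|^2\ge1/2$, and $|y_i|^2$ is uniform on $[0,|f_i|^2+|g_i|^2]$. By Markov's inequality, the agents with $|f_i|+|g_i|\le4$ have mass at least $1/2$. Each of them satisfies $|y_i|^2\le1/8$ with probability at least $2^{-7}$. So for some $\xi$, the set $\{i:|y_i|\le\|y\|/2\}$ has mass at least $2^{-8}$. By Step 1, this $y$ has the required property.

*Step 3: a nearby resolvent is almost of rank one.* Let $\kappa=2\delta=2^{-10}\eta$ and
$$B=\kappa\big((1+\kappa)I-\bar\zeta W\big)^{-1},\qquad\|B\|\le1.$$
Apply Step 2 to the image under $B$ of any two-dimensional subspace. That subspace then contains $g\ne0$ with $\kappa\|g\|\ge(\eta-\kappa)\|Bg\|$, that is,
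$$\|Bg\|\le\|g\|/1023. \tag{3}$$

Choose a unit vector $f$ with $\|Bf\|=\|B\|$ and a functional $\chi$ of norm one with $\chi(Bf)=\|B\|$. Put $y=Bf$, $\varphi=\chi B/\|B\|$, and $E=B-y\varphi$. Both $y$ and $\varphi$ have norm at most one.

For any $g$, the vector $g'=g-\varphi(g)f$ satisfies $\|g'\|\le2\|g\|$, $Eg=Bg'$, and $\chi(Bg')=0$. Suppose $g'\ne0$, and let $\vartheta=\|Bg'\|/\|g'\|\le\|B\|$. For $h=\xi_1f+\xi_2g'$, applying $\chi$ to $Bh$ gives $|\xi_1|\|B\|\le\|Bh\|$. Hence $\|\xi_2Bg'\|\le2\|Bh\|$, and $\|h\|\le3\|Bh\|/\vartheta$. Applying (3) to the span of $f$ and $g'$ gives $\vartheta\le3/1023$. We conclude that $\|E\|\le1/100$.

*Step 4: reduction to a scalar equation.* For $|w|\le2$, let $S=(I-wE)^{-1}$, $d(w)=1-w\varphi(Sy)$, and $\beta=\varphi(y)$. Since $d'(w)=-\varphi(S^2y)$,
$$|d'(w)+\beta|\le0.98^{-2}-1\le1/20. \tag{4}$$
By the Sherman-Morrison formula, $I-wB$ is singular exactly when $d(w)=0$. Otherwise its inverse is $S+wSy\varphi S/d(w)$, of norm at most $2+3/|d(w)|$.

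With $z(w)=\zeta(1+\kappa-\kappa w)$, we have
$$z(w)I-W=\zeta\big((1+\kappa)I-\bar\zeta W\big)(I-wB).$$
The given $z$ equals $z(w_0)$ for some $w_0\in[1,\frac32]$. Put $d_0=|d(w_0)|$. If $d_0>0$, then
$$\|(zI-W)^{-1}\|\le(2+3/d_0)/\kappa. \tag{5}$$
For $d_0\ge1/10$, this is at most $16/\delta$, as required.

Suppose $d_0<1/10$. Then (4) and $d(0)=1$ give $|\beta|\ge1/2$. Hence $w\mapsto w+d(w)/\beta$ is $\frac1{10}$-Lipschitz on $|w|\le2$ and maps the disc $|w-w_0|\le3d_0$ into itself. So $d$ has a zero in this disc, and no other zero in $|w|\le2$.

It follows that $\operatorname{dist}(z,\operatorname{spec}W)\le3\kappa d_0$. If $d_0>0$, this and (5) prove the resolvent bound. If $d_0=0$, uniqueness of the zero in $|w-w_0|\le1/2$ proves the separation. ∎

### E. Proof of Lemma 3

*A smooth window.* Let $\psi(x)=x^4(1-x)^4$ on $[0,1]$ and $\psi=0$ elsewhere. Let $\phi(z)=\sum_k\phi_kz^k$, where the $\phi_k$ are proportional to $\psi(k/\ell)$ and sum to one. Since $(\ln\psi)''\le-32$ on $(0,1)$,
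$$\phi_{k-1}\phi_{k+1}\le e^{-32/\ell^2}\phi_k^2,\qquad0<k<\ell. \tag{6}$$

The function $\psi'''$ is Lipschitz on $\mathbb R$, so the fourth differences of $\psi(k/\ell)$ are $O(\ell^{-4})$. At most $\ell+3$ of them are nonzero, and $\sum_k\psi(k/\ell)\ge c\ell$. Thus the coefficients of $(1-z)^4\phi(z)$ have absolute sum $O(\ell^{-4})$.

For distinct $\mu,\nu\in\mathcal S\cup\{1\}$, we have $|\mu/\nu|^{\ell+3}\le16$ and $|1-\mu/\nu|\ge|\mu-\nu|$. Therefore, for an absolute constant $K$,
$$|\phi(\mu/\nu)|\le K(\ell|\mu-\nu|)^{-4}.$$
The arguments of these points are separated by at least $\delta-2/\ell\ge\delta/2$. Two of them at angle $\theta\le\pi$ are at distance at least $\theta/3$. Summing in both directions around the circle gives, for each $\nu\in\mathcal S\cup\{1\}$,
$$\sum_{\mu\in\mathcal S\setminus\{\nu\}}(\ell|\mu-\nu|)^2|\phi(\mu/\nu)|\le2K\sum_{j\ge1}\Big(\frac{6}{j\ell\delta}\Big)^2\le\frac{120K}{M^2}\le\frac1{16}, \tag{7}$$
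where we fix $M\ge4$ large enough for the last inequality.

*Exact cancellation.* We seek
$$P(z)=\phi(z)+\sum_{\nu\in\mathcal S}\xi_\nu\,\phi(z/\nu).$$
It vanishes on $\mathcal S$ exactly when
$$\xi_\mu+\sum_{\nu\in\mathcal S\setminus\{\mu\}}\phi(\mu/\nu)\xi_\nu=-\phi(\mu)\qquad\forall\,\mu\in\mathcal S. \tag{8}$$
Use the norm $\|\xi\|_*=\sum_\mu\omega_\mu|\xi_\mu|$, where $\omega_\mu=(\ell|1-\mu|)^2$. Since $x+y\le xy$ for $x,y\ge2$, we have $\omega_\mu\le\omega_\nu(\ell|\mu-\nu|)^2$ for distinct $\mu,\nu\in\mathcal S$.

By (7), both the off-diagonal operator and the right side of (8) have norm at most $1/16$. So (8) has a unique solution, and $\|\xi\|_*\le1/8$. Uniqueness also gives $\xi_{\bar\nu}=\overline{\xi_\nu}$.

*Admissibility.* The coefficients of $P$ are $\phi_kg_k$, where $g_k=1+\sum_\nu\xi_\nu\nu^{-k}$ is real. For indices in $[0,\ell]$ we have $|\nu^{-k}|\le4$, and hence
$$|g_k-1|\le\frac12,\qquad|g_{k+1}-g_k|\le\frac1{2\ell},\qquad|g_{k+1}-2g_k+g_{k-1}|\le\frac1{2\ell^2}.$$
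The identity
$$g_{k-1}g_{k+1}-g_k^2=g_k(g_{k+1}-2g_k+g_{k-1})-(g_{k+1}-g_k)(g_k-g_{k-1})$$
now gives $g_{k-1}g_{k+1}\le(1+2/\ell^2)g_k^2$. Together with (6), this shows that $(\phi_kg_k)_{0<k<\ell}$ is positive and log-concave. Take $p(z)=P(z)/(zP(1))$. ∎

### F. Proof of Theorem 1

Take $\delta$ from Lemma 2 and $\ell=\lceil M/\delta\rceil=O(1/\gamma_W)$. Let $\mathcal S$ be the set of eigenvalues of $W_0$ of modulus at least $1-1/\ell$. By Lemma 2, Lemma 3 applies and provides a polynomial $p$. On the closed unit disc, $|p|\le1$ and $|p'|\le\ell$.

Let $r=1-1/(2\ell)$. We claim that for $r\le|z|\le1$ and $z\notin\operatorname{spec}W$,
$$\|p(z)(zI-W_0)^{-1}\|\le22\ell. \tag{9}$$
Put $D=\operatorname{dist}(z,\operatorname{spec}W)$. There are three cases.

- If $|z-1|\le\gamma_W/2$, the definition of the gap gives the bound $2/\gamma_W\le\ell$.
- If $D\ge1/(2\ell)$, Lemma 2 gives $16/\delta+18\ell\le22\ell$.
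- Otherwise, an eigenvalue nearest to $z$ belongs to $\mathcal S$. Then $|p(z)|\le\min\{1,\ell D\}$, and Lemma 2 gives $16/\delta+9\ell\le22\ell$.

By (9), the rational function $p(z)(zI-W_0)^{-1}$ has no poles in $|z|\ge r$. We may therefore shrink the contour in Cauchy's formula to $|z|=r$. With $P=pu_\ell^2$ and any integer $s\ge0$,
$$W_0^sP(W_0)=\frac1{2\pi\mathrm i}\oint_{|z|=r}z^su_\ell(z)^2\,p(z)(zI-W_0)^{-1}\,dz.$$
By Parseval's identity, the mean of $|u_\ell|^2$ on this circle is at most $1/\ell$. Hence $\|W_0^sP(W_0)\|\le22r^s$.

The polynomial $P$ is admissible, has degree $n\le3\ell$, and satisfies $P(1)=1$. Lemma 1 gives a nonincreasing schedule, zero from time $n$ on, with
$$\rho_W(t)\le22e^{-(t-n)/(2\ell)}\le2^7e^{-t/(2\ell)}$$
for $t\ge n$. The same bound is trivial for $t<n$. Since $\rho_W(t)\le1$,
$$\rho_W(t)\le\rho_W(t)^{1/7}\le2e^{-t/(14\ell)}.$$
Optimality follows from Proposition 1. ∎

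### G. Proof of Theorem 2, Part 1

Here $N\ge6$ and $2\gamma\le1/N\le3\gamma$, so all the rings $R_\alpha$ belong to $\mathcal W_\gamma$. Their eigenvalues $\mu_\alpha$ from Appendix C satisfy $|p_t(\mu_\alpha)|\le b(t)$.

Fix $t$. We may assume $b(t)\le1/2$. Put
$$\sigma=\cos\frac\pi N,\qquad h=2\sin\frac\pi N,\qquad z_0=1+h,\qquad H(z)=z^{-t}p_t(z).$$
We estimate $H(z_0)$ from both sides.

*Upper estimate.* We use the two-constants theorem [18]. If a function is holomorphic in a half-plane, continuous up to its boundary, bounded by $K$, and bounded by $\epsilon K\le K$ on a boundary segment, then its modulus at $z_0$ is at most $K\epsilon^\omega$. Here $\omega$ is the harmonic measure of the segment seen from $z_0$.

On the half-plane $\mathrm{Re}(ze^{-\mathrm i\pi/N})\ge\sigma$ we have $|z|\ge\sigma$, and so $|H|\le\sigma^{-t}$. The points $\mu_\alpha$ form a boundary segment of length $h/4$, on which $|H|\le\sigma^{-t}b(t)$. The point $z_0$ lies in the half-plane at distance $h\sigma$ from the boundary, and
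$$|z_0-\mu_\alpha|^2=h^2\big(1+2\alpha\sin\tfrac\pi N+\alpha^2\big)\le\tfrac74h^2.$$
Integrating the Poisson kernel gives $\omega\ge\sigma/(7\pi)\ge1/26$. Thus
$$H(z_0)\le\sigma^{-t}b(t)^{1/26}. \tag{10}$$

*Lower estimate.* Let $k\le t$ be the first time with $b(k)\le1/2$, and put $y_s=p_s(\mu_{1/2})$. By (1),
$$1-y_{s+1}=(1-\lambda_s)(1-\mu_{1/2}y_s).$$
For $s\ge k$ we have $\frac12\le|1-y_s|\le\frac32$. Since $|1-\mu_{1/2}|=h/2$, it follows that
$$|1-y_{s+1}|\le(1-\lambda_s)\,|1-y_s|\,(1+hb(s)).$$
Multiplying these inequalities yields
$$\prod_{s=k}^{t-1}(1-\lambda_s)\ge\frac13\exp\Big(-h\sum_{s=k}^{t-1}b(s)\Big).$$
Since $p_k(z_0)\ge1$, (1) gives $H(z_0)\ge z_0^{-k}\prod_{s=k}^{t-1}(1-\lambda_s)$. Also, $k\le2\sum_{s<k}b(s)$. Hence
$$H(z_0)\ge\frac13\exp\Big(-2h\sum_{s<t}b(s)\Big). \tag{11}$$

Finally, $h\le19\gamma$ and $\ln(1/\sigma)\le6/N^2\le54\gamma^2$. Combining (10) and (11) gives $b(t)^{1/26}\ge\frac13e^{-92\Phi_b(t)}$. ∎

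### H. Proof of Theorem 2, Part 2

*Decay without competition.* We first recall a standard estimate. Let $W\in\mathcal W_\gamma$ and $Z=(I-W_0)^{-1}$, so $\|Z\|\le1/\gamma$. Write $W=(I+Q)/2$, where $Q$ is stochastic and $v^\top Q=v^\top$. The binomial expansion gives
$$\|W^t(I-W)\|\le2^{-t}\binom t{\lfloor t/2\rfloor}\le t^{-1/2}.$$
Thus $\|W_0^t\|\le1/2$ at $t=\lceil4/\gamma^2\rceil$, and submultiplicativity yields
$$\|W_0^t\|\le2e^{-c\gamma^2t}\qquad\forall\,t\ge0. \tag{12}$$

*The schedule.* Let $\ell=\lceil16/\gamma\rceil$ and $u=u_\ell$. Let $k^*\le\infty$ be the first time with $b(k^*)<\gamma$. Define
$$S_k=\frac1{2\ell}\sum_{s<\min\{k,k^*\}}b(s),\qquad G_k=e^{S_k},\qquad n_k=\lfloor2S_k\rfloor.$$
Put $g_0=1$ and $g_k=G_k-G_{k-1}$ for $k\ge1$. Then $\ell n_k\le k$, and $g_k\le G_kb(k-1)/(2\ell)$ for $k\ge1$.

Apply Lemma 1 to the coefficients $a_j$ of the formal series
$$F(w)=\sum_{k\ge0}g_kw^ku(w)^{n_k}.$$
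If $k^*<\infty$, then $\deg F\le2k^*$, so the schedule is eventually zero. By (2), $A_tp_t(W_0)$ is the coefficient of $w^t$ in $F(w)(I-wW_0)^{-1}$.

*Summation by parts.* We have $(I-wW_0)^{-1}=Z-(1-w)ZW_0(I-wW_0)^{-1}$. Iterating this identity and using $(1-w)u=(1-w^\ell)/\ell$ gives
$$u^n(I-wW_0)^{-1}=Z\sum_{j<n}Y^ju^{n-j}+Y^n(I-wW_0)^{-1},\qquad Y=-\frac{1-w^\ell}{\ell}ZW_0. \tag{13}$$
The norms of the coefficients of $Y$ are bounded by the coefficients of $\frac18\cdot\frac{1+w^\ell}2$.

Take independent random variables $U_i$ uniform on $\{0,\dots,\ell-1\}$ and $V_i$ uniform on $\{0,\ell\}$, for $i\ge1$. Define
$$T_k^{(j)}=k+\sum_{i\le\min\{j,n_k\}}V_i+\sum_{j<i\le n_k}U_i.$$
Taking coefficients in (13), we obtain
$$A_t\rho_W(t)\le\frac1\gamma\sum_{j\ge0}8^{-j}\sum_{k:\,n_k>j}g_k\Pr\big(T_k^{(j)}=t\big)+m_t\sum_{k\ge0}g_k8^{-n_k}. \tag{14}$$
Here $m_t=1$ for $t<2k^*$ and $m_t=\|W_0^{t-2k^*}\|$ otherwise. The latter choice is valid because $w^kY^{n_k}$ has degree at most $2k^*$ whenever $g_k>0$.

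*The two sums.* Since $8^{-n_k}\le eG_k^{-2}$, the last sum in (14) is at most $e\,(1+\int_1^\infty x^{-2}dx)<6$.

For the first sum, note that $T_k^{(j)}$ is strictly increasing in $k$, lies in $[k,2k]$, and differs from $T_k^{(0)}$ by at most $j\ell$. Let $K=\max\{k:T_k^{(0)}\le t\}$. Then $K\ge\lfloor t/2\rfloor$ and
$$A_t=\sum_kg_k\Pr\big(T_k^{(0)}\le t\big)=\mathbb E\,G_K\ge G_{\lfloor t/2\rfloor}.$$
For each $j$ and each outcome, at most one $k$ has $T_k^{(j)}=t$, and this $k$ satisfies $k\le K+j\ell$. If also $n_k>j$, then one summand is at most $\ell-1$. So $t\le2k-1$, which gives $k-1\ge\lfloor t/2\rfloor$. Consequently,
$$g_k\le\frac{b(\lfloor t/2\rfloor)}{2\ell}\,e^{j/2}G_K.$$
Taking expectations bounds the first term of (14) by
$$\frac{A_t\,b(\lfloor t/2\rfloor)}{2\gamma\ell}\sum_{j\ge0}\Big(\frac{\sqrt e}8\Big)^j\le A_t\,b(\lfloor t/2\rfloor).$$
We have shown that
$$\rho_W(t)\le b(\lfloor t/2\rfloor)+6m_te^{-S_{\lfloor t/2\rfloor}}. \tag{15}$$

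*Comparison with $\Phi_b$.* Since $b$ is nonincreasing and $\gamma\ell\le17$,
$$S_{\lfloor t/2\rfloor}\ge\tfrac12S_t-1\ge\tfrac1{68}\Phi_b(\min\{t,k^*\})-1.$$
If $t\le4k^*$, concavity gives $\Phi_b(t)\le4\Phi_b(\min\{t,k^*\})$. If $t>4k^*$, then $\Phi_b(t)\le\Phi_b(k^*)+\gamma^2t$, and $m_t\le2e^{-c\gamma^2t/2}$ by (12). In both cases, (15) gives the claim. ∎

### I. Proof of Corollary 1

Let $L=\ln(1/\varepsilon)$.

*Upper bound.* By (12), $\lambda_t\equiv0$ achieves $\tau=O(\gamma^{-2})$. For $\varepsilon>0$, apply Theorem 2, part 2, with $b=1$ before time $T=\lceil CL/\gamma\rceil$ and $b=0$ from then on. For $C$ large enough, $\rho_W(t)\le\varepsilon$ when $t\ge2T$. For $t<2T$, we have $\rho_W(t)\le1\le2e^{-t/(3T)}$. Thus $\tau=3T$ is also achievable.

*Lower bound.* Suppose that $\tau$ is achievable and $\varepsilon>0$. Take $b(s)=\min\{1,2e^{-s/\tau}+\varepsilon\}$ and $t=\lceil\tau L\rceil\le2\tau L$. Then $b(t)\le3\varepsilon$ and
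$$\sum_{s<t}b(s)\le2(\tau+1)+2\tau\varepsilon L\le6\tau.$$
Theorem 2, part 1, gives $L\le C(1+\gamma\tau+\gamma^2\tau L)$.

Proposition 1, applied to the ring $R_{1/2}$ of size $\lfloor1/(2\gamma)\rfloor$, gives $\gamma\tau\ge c$. Hence $L\le C\tau(\gamma+\gamma^2L)$, and so $\tau\ge c\min\{L/\gamma,\gamma^{-2}\}$. A value of $\tau$ achievable for $\varepsilon=0$ is achievable for every $\varepsilon>0$, so letting $\varepsilon\downarrow0$ completes the proof. ∎

## References

[1] L. Ballotta, Á. Vékássy, S. Gil, and M. Yemini, "Friedkin-Johnsen model with diminishing competition," *IEEE Control Syst. Lett.*, vol. 8, pp. 2679–2684, 2024; arXiv:2409.12601.

[2] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[3] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, 1990.

[4] L. Ballotta, Á. Vékássy, S. Gil, and M. Yemini, "Confidence boosts trust-based resilience in cooperative multi-robot systems," arXiv:2506.08807.

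[5] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.*, vol. 73, 1967.

[6] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *Proc. ICML*, 2022.

[7] M. Bravo, R. Cominetti, and J. Lee, "Minimax-optimal Halpern iterations for Lipschitz maps," arXiv:2601.15996.

[8] S. Chatterjee, "Spectral gap of nonreversible Markov chains," arXiv:2310.10876.

[9] D. Aldous, L. Lovász, and P. Winkler, "Mixing times for uniformly ergodic Markov chains," *Stochastic Process. Appl.*, vol. 71, 1997.

[10] H. Lu and J. Yang, "Restarted Halpern PDHG for linear programming," arXiv:2407.16144.

[11] E. Kokiopoulou and P. Frossard, "Polynomial filtering for fast convergence in distributed consensus," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[12] N. C. Singer and W. P. Seering, "Preshaping command inputs to reduce system vibration," *J. Dyn. Syst. Meas. Control*, vol. 112, 1990.

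[13] L. Lovász and P. Winkler, "Efficient stopping rules for Markov chains," in *Proc. ACM STOC*, 1995.

[14] C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He, "Lower bounds for anytime acceleration of gradient descent," arXiv:2607.02053.

[15] R. P. Stanley, "Log-concave and unimodal sequences in algebra, combinatorics, and geometry," *Ann. New York Acad. Sci.*, vol. 576, 1989.

[16] H. Wielandt, "Unzerlegbare, nicht negative Matrizen," *Math. Z.*, vol. 52, 1950.

[17] J. C. Mehta and L. J. Schulman, "Edge expansion and spectral gap of nonnegative matrices," arXiv:1909.12497.

[18] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.
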